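\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ext{\mathop{\rm ext}}
\def\co{\mathop{\rm co}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{On the sharpness of the mixture theorem in a convex space, and a compact simplex without extreme points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} Piunovskiy and Zhang showed that a consistent problem on a compact convex space, with lower semicontinuous affine data and $J$ inequality constraints, is solved by a mixture of $J+1$ extreme points, provided that the lower semicontinuous affine functions separate points. We construct two compact simplices in $L_p$, $0<p<1$, which limit improvements of this theorem. The first satisfies its hypotheses, yet every pair of compact convex sets that the theorem allows occurs as the performance sets of all solutions and of mixtures. In particular, one equality constraint can make all mixtures suboptimal. The second simplex has no extreme points, although its points are separated by affine functions that are differences of bounded lower semicontinuous convex functions. We also classify the compact simplices in metrizable topological vector spaces up to affine bijection. Exactly one of them has no extreme points: the set of atomless probability measures on $[0,1]$.
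\bigskip

\section{Introduction}\label{SecIntro}

In affine problems with finitely many constraints, one can often restrict attention to finite mixtures of extreme points. This principle goes back to Dubins \cite{Dubins}; see \cite{HKW} for recent results on moment problems, in which simplices of probability measures play a central role. Piunovskiy and Zhang \cite{PZ} proved a version that needs neither local convexity nor a vector space. They assume that the convex set is compact and that its lower semicontinuous affine functions are total, i.e., separate points. Their constraints are upper bounds only, whereas on a metrizable compact convex set in a locally convex space, equality constraints can be handled as well.

This paper asks whether the conclusion of that theorem can be strengthened, or the totality assumption weakened. Abstract convex spaces give easy obstructions: for instance, the only extreme point of $[0,\infty]$ is $0$. We therefore work in a much more favourable setting. The convex set is compact in a complete metric vector space, and it is a simplex in the lattice sense of Choquet.

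We obtain three results. First, for bounded criteria, the theorem of \cite{PZ} says that every performance vector is dominated by that of a mixture. We construct one compact simplex in $L_p$, $0<p<1$, satisfying its hypotheses, on which every pair of compact convex performance sets with this domination property is realized. Secondly, we construct a compact simplex in $L_p$ without extreme points, on which affine functions that are differences of bounded lower semicontinuous convex functions are total. Thirdly, we classify the compact simplices in metrizable topological vector spaces up to affine bijection. In this sense, the second example is the only one without extreme points.

The closest earlier work is that of Roberts \cite{Roberts}, whose compact convex set without extreme points shows that totality cannot simply be deleted. His needle point method, which works in $L_p$, is presented in \cite[Chapter 9]{KPR} and developed in \cite{KP,JC}. Bourgain and Rosenthal \cite{BR} gave a probabilistic version, based on products of independent random variables, to build a subspace of $L_1$ that fails the Radon--Nikod\'ym property although its unit ball is relatively compact in probability. Our proof of total boundedness follows these works. We also use multiplicative cascades \cite{KaPe} and Kahane's regular measures \cite{Kahane}. The additional step is an exact description of all limit points, in Proposition \ref{PropK}, which yields both the lattice structure and the semicontinuous functions. To our knowledge, no compact simplex without extreme points has been exhibited before, and the realization and classification theorems are new.

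Section \ref{SecMain} states the results. Section \ref{SecPrelim} contains the construction common to both examples. The theorems are proved in Sections \ref{SecP1}--\ref{SecP3}, and Section \ref{SecConc} concludes.

\section{Problem statement and main results}\label{SecMain}

\subsection{Basic definitions}

Vector spaces are real, and ``countable'' includes ``finite''. Fix $p\in(0,1)$. The space $L_p=L_p[0,1]$ carries the complete metric $\int|f-g|^p$. For a convex set $E$, we write $\ext E$ for its set of extreme points. The elements of the convex hull $\co\ext E$ are called mixtures. A face of $E$ is a nonempty convex subset that contains $x,y\in E$ whenever it contains $\alpha x+(1-\alpha)y$ for some $\alpha\in(0,1)$. Inequalities between vectors are componentwise.

\begin{definition}[Totality]
For a convex set $E$ with a topology, $\hat{\cal C}(E)$ denotes the family of lower semicontinuous affine functions $E\to(-\infty,\infty]$ that are bounded below. A family of functions on $E$ is total if it separates the points of $E$.
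\end{definition}

\begin{definition}[Simplex]
A nonempty convex set $S$ in a vector space is a simplex if the cone $\{(tx,t):~t\ge0,~x\in S\}$ makes its linear span a vector lattice.
\end{definition}

This is the usual definition of a Choquet simplex, see \cite[Section 10]{Phelps}, and it involves no topology. Two convex sets are \emph{affinely isomorphic} if there is an affine bijection, not necessarily continuous, between them.

\subsection{Problem statement and main results}

Given $W_0,\dots,W_J\in\hat{\cal C}(E)$ and $d_1,\dots,d_J\in\RR$, consider the problem
\begin{equation}\label{Problem}
\mbox{Minimize over $x\in E$: } W_0(x)\quad\mbox{subject to } W_j(x)\le d_j,~j=1,\dots,J.
\end{equation}
Theorem 2.1 of \cite{PZ} states that if $E$ is compact, $\hat{\cal C}(E)$ is total and (\ref{Problem}) has a feasible solution, then some mixture of at most $J+1$ extreme points is optimal.

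Let $E$ be compact with $\hat{\cal C}(E)$ total, and let $\vec W=(W_0,\dots,W_J)$ be bounded. Put ${\bf O}=\vec W(E)$ and ${\bf M}=\vec W(\co\ext E)$. The quoted theorem, applied with $d_j=W_j(x)$ for each $x\in E$, gives
\begin{equation}\label{Dom}
{\bf M}\subseteq{\bf O}\subseteq{\bf M}+[0,\infty)^{J+1}.
\end{equation}
If $E$ is a metrizable compact convex set in a locally convex space, then ${\bf M}={\bf O}$. Indeed, by Choquet's theorem and the barycentric formula for semicontinuous affine functions, $\vec W(x)$ is the mean of a random vector with values in the convex set ${\bf M}$. Our first result shows that, without local convexity, (\ref{Dom}) is the only restriction on compact performance sets.

\begin{theorem}\label{Thm1}
There is a compact simplex $E\subset L_p$ with the following properties.
\begin{itemize}
\item[(a)] The bounded functions in $\hat{\cal C}(E)$ form a total family.
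\item[(b)] For every $J\ge0$ and all nonempty compact convex sets ${\bf M},{\bf O}\subset\RR^{J+1}$ satisfying (\ref{Dom}), there are bounded $W_0,\dots,W_J\in\hat{\cal C}(E)$ such that
$$\vec W(E)={\bf O},\qquad \vec W(\co\ext E)=\vec W(\overline{\co\ext E})={\bf M}.$$
\end{itemize}
\end{theorem}

\begin{example}
Let $J=1$, let ${\bf M}$ be the segment from $(0,0)$ to $(1,1)$, and let ${\bf O}$ be the triangle with the additional vertex $(0,1)$. Minimize $W_0$ on $E$ subject to $W_1=1/2$. The optimal value is $0$, and it is attained. Feasible mixtures exist, but $W_0=1/2$ at every feasible point of $\overline{\co\ext E}$. The constraint $W_1\ge1/2$ gives the same gap. Thus the theorem of \cite{PZ} extends to neither constraint, even approximately and with any number of extreme points.
\end{example}

The next result concerns the totality assumption.

\begin{theorem}\label{Thm2}
There is a compact simplex $D\subset L_p$ with the following properties.
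\begin{itemize}
\item[(a)] $D$ has no extreme points, and every function in $\hat{\cal C}(D)$ is constant.
\item[(b)] There is a countable total family of affine functions on $D$, each of which is the difference of two bounded lower semicontinuous convex functions.
\end{itemize}
\end{theorem}

If ``convex'' in (b) were replaced by ``affine'', then $\hat{\cal C}(D)$ would be total and the theorem of \cite{PZ} would apply. Theorem \ref{Thm2} also shows that totality of the bounded affine functions of the first Baire class is not sufficient.

For $A\subseteq[0,1]$, let ${\cal P}_A$ be the set of Borel probability measures on $[0,1]$ that have no atoms outside $A$.

\begin{theorem}\label{Thm3}
Up to affine isomorphism, the compact simplices in metrizable topological vector spaces are exactly the following:
\begin{itemize}
\item[(i)] the set of probability measures on a nonempty countable set;
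\item[(ii)] the set ${\cal P}_A$, where $A$ is countable (possibly empty) or $A=[0,1]$.
\end{itemize}
In particular, every such simplex without extreme points is affinely isomorphic to the set ${\cal P}_\emptyset$ of atomless probability measures.
\end{theorem}

\section{Preliminary results}\label{SecPrelim}

Call a set $H$ of finite nonnegative Borel measures on a compact metrizable space a \emph{hereditary cone} if it is closed under sums and nonnegative multiples, and $0\le\nu\le\sigma\in H$ implies $\nu\in H$. Let $H_1$ be the set of probability measures in $H$. The first lemma is standard.

\begin{lemma}\label{LemHer}
Let $H$ be a hereditary cone with $H_1\ne\emptyset$. Then $H_1$ and all its faces are simplices, and $\ext H_1$ consists of the Dirac measures in $H$.
\end{lemma}
\par\noindent\textit{Proof.} The space $H-H=\{\mu:~|\mu|\in H\}$ is a vector lattice with positive cone $H$, so $H_1$ is a simplex. If $0\le\nu\le\sigma\in H_1$ and $\nu\ne0,\sigma$, then $\sigma$ is a proper convex combination of the normalizations of $\nu$ and $\sigma-\nu$, both of which lie in $H_1$. Hence every face of $H_1$ generates a hereditary cone, and is a simplex. If $\sigma$ is not a Dirac measure, take for $\nu$ its restriction to a set $B$ with $0<\sigma(B)<1$ to see that $\sigma$ is not extreme. Dirac measures are clearly extreme. $\hfill\Box$

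\bigskip
All random variables below are defined on $[0,1]$ with Lebesgue measure. Put $q(X)=\EE|X|^{1/2}$. This functional is subadditive, and it is multiplicative on products of independent variables. On a bounded subset of $L_1$, convergence in probability, in $L_p$ and in the complete metric $q(X-X')$ coincide, by uniform integrability.

The next lemma is an explicit form of Roberts' needle point property.

\begin{lemma}\label{LemNeedle}
For each $\eta\in(0,1]$ there is a strictly positive, bounded, nonconstant random variable $Y$ with $\EE Y=1$, $q(Y)\le3\eta^{1/4}$ and the following property. If $Y_1,\dots,Y_N$ are independent copies of $Y$, $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$, then
$$q\Big(\sum_i\alpha_iY_i-\beta\Big)\le3\eta^{1/4}\quad\mbox{for some }\beta\in\Big[0,\sum_i\alpha_i\Big].$$
\end{lemma}
\par\noindent\textit{Proof.} Let $\PP(Y>t)=\eta/(\eta+t)$ for $0\le t<\eta(e^{1/\eta}-1)$, and $\PP(Y>t)=0$ for all other $t>0$. Then $\EE Y=1$ and
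$$q(Y)\le\int_0^\infty\frac{\eta\,dt}{\eta+t^2}=\frac\pi2\eta^{1/2}.$$
Put $U_i=\min\{\alpha_iY_i,1\}$ and $\beta=\sum_i\EE U_i$. Since $\PP(\alpha_iY_i>t)\le\alpha_i\eta/t$, we have
$$\EE U_i^2=\int_0^12t\,\PP(\alpha_iY_i>t)\,dt\le2\alpha_i\eta,\qquad
q(\alpha_iY_i-U_i)=\int_0^\infty\PP(\alpha_iY_i>1+t^2)\,dt\le\frac\pi2\alpha_i\eta.$$
By independence, $\sum_iU_i$ has variance at most $2\eta$. Therefore
$q(\sum_i\alpha_iY_i-\beta)\le(2\eta)^{1/4}+\pi\eta/2\le3\eta^{1/4}$. $\hfill\Box$

\bigskip
We now build a tree of words. Let $T_0=\{\emptyset\}$. Given the finite set $T_{n-1}$, choose $\eta_n\in(0,1]$ with
\begin{equation}\label{Eta}
3\eta_n^{1/4}|T_{n-1}|\le2^{-n}.
\end{equation}
Let $s_n^2>0$ be the variance of the variable in Lemma \ref{LemNeedle} for $\eta=\eta_n$. Choose an integer $N_n\ge4^ns_n^2$, and put
$$I_n=\{0,1\}\times\{1,\dots,N_n\},\qquad T_n=T_{n-1}\times I_n.$$
Let $T=\prod_{n\ge1}I_n$ and $C=\{0,1\}^{\mathbb N}$. The continuous map $h:T\to C$ retains the first component of each letter. For $v\in T_n$, the cylinder $[v]\subseteq T$ consists of the sequences beginning with $v$.

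Take independent random variables $Y_v$, $v\in T_n$, $n\ge1$, where $Y_v$ has the law in Lemma \ref{LemNeedle} for $\eta=\eta_n$. Let ${\cal F}_n$ be generated by the variables of levels at most $n$. Define $Q_\emptyset=1$ and $Q_{ui}=Q_uY_{ui}$ for $u\in T_{n-1}$, $i\in I_n$. Then
\begin{equation}\label{Q}
Q_v>0,\qquad\EE Q_v=1,\qquad q(Q_v)\le2^{-n}\qquad(v\in T_n).
\end{equation}
For a finite nonnegative Borel measure $\sigma$ on $T$, the sequence
$$Z_n(\sigma)=\sum_{v\in T_n}\sigma[v]\,Q_v$$
is a nonnegative $({\cal F}_n)$-martingale with mean $\sigma(T)$. Let $Z(\sigma)$ be its almost sure limit. The map $Z$ is additive and positively homogeneous.

\begin{definition}[Regular measure]
The measure $\sigma$ is regular if $(Z_n(\sigma))_{n\ge0}$ is uniformly integrable. The set of regular measures is denoted by $R$.
\end{definition}

\begin{lemma}\label{LemReg}
The following assertions hold.
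\begin{itemize}
\item[(a)] $R$ is a hereditary cone containing no Dirac measure.
\item[(b)] For each $\gamma\in C$, some $\lambda_\gamma\in R_1$ is concentrated on $h^{-1}(\gamma)$.
\item[(c)] For each $n$, the variables $Q_v$, $v\in T_n$, are linearly independent. The map $Z$ is injective on $R$.
\item[(d)] If $\sigma\in R$ and $v\in T_n$, then $X_v(\sigma):=Z(\sigma|_{[v]})/Q_v$ is independent of ${\cal F}_n$ and has mean $\sigma[v]$.
\end{itemize}
\end{lemma}
\par\noindent\textit{Proof.} (a) Uniform integrability is preserved by sums, multiples and domination. For a Dirac measure, (\ref{Q}) shows that the martingale has mean $1$ and tends to $0$ in probability.

(b) Let $\lambda_\gamma$ be the product of the uniform distributions on the sets $\{\gamma_n\}\times\{1,\dots,N_n\}$. Then
$$Z_n(\lambda_\gamma)-Z_{n-1}(\lambda_\gamma)=\sum_{u\in T_{n-1}}\lambda_\gamma[u]\,Q_u(\overline Y_u-1),$$
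where $\overline Y_u$ is the average of $N_n$ independent variables of level $n$. The $L_1$-norm of this difference is at most $s_nN_n^{-1/2}\le2^{-n}$. Thus the martingale converges in $L_1$.

(c) For $n\ge1$, the conditional variance of $\sum_{u,i}\alpha_{ui}Q_{ui}$ given ${\cal F}_{n-1}$ equals $s_n^2\sum_{u,i}\alpha_{ui}^2Q_u^2$. It vanishes only if all the coefficients do. For $\sigma\in R$, we have $\EE[Z(\sigma)|{\cal F}_n]=Z_n(\sigma)$, so $Z(\sigma)$ determines every $\sigma[v]$.

(d) For $m\ge n$, the ratio $Z_m(\sigma|_{[v]})/Q_v$ depends only on variables of levels greater than $n$. Hence so does its limit. Since $\sigma|_{[v]}\in R$, we get $\sigma[v]=\EE[Q_vX_v(\sigma)]=\EE X_v(\sigma)$. $\hfill\Box$

\bigskip
The next result is the key to both examples. It says that, along a convergent sequence, a regular measure can lose mass, but what remains is again a regular measure.

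\begin{proposition}\label{PropK}
The convex set $K=\{Z(\sigma):~\sigma\in R,~\sigma(T)\le1\}$ is compact in $L_p$. For every continuous $g:T\to[0,\infty)$, the affine function $Z(\sigma)\mapsto\int g\,d\sigma$ is lower semicontinuous on $K$.
\end{proposition}
\par\noindent\textit{Proof.} As $K$ is bounded in $L_1$, we may use the metric given by $q$.

\textit{Step 1.} The set $K$ is totally bounded.

Consider the polytopes $K_n=\co(\{0\}\cup\{Q_v:~v\in T_n\})$. For $n\ge1$, a point of $K_n$ has the form $\sum_{u\in T_{n-1}}Q_u\sum_i\alpha_{ui}Y_{ui}$. Lemma \ref{LemNeedle}, applied to each inner sum, gives numbers $\beta_u\in[0,\sum_i\alpha_{ui}]$. Then $\sum_u\beta_uQ_u\in K_{n-1}$, and its distance from the given point is at most
$$\sum_{u\in T_{n-1}}q(Q_u)\,q\Big(\sum_i\alpha_{ui}Y_{ui}-\beta_u\Big)\le2^{-n},$$
by (\ref{Eta}) and (\ref{Q}). So for $m>n$, every point of $K_m$ is within $2^{-n}$ of $K_n$. If $\sigma(T)\le1$, then $Z_m(\sigma)\in K_m$ for all $m$. Hence every point of $K$ is within $2^{-n}$ of the compact set $K_n$.

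\textit{Step 2.} Let $\sigma_k\in R$, $\sigma_k(T)\le1$, and $Z(\sigma_k)\to X$ in probability. Then $X=Z(\sigma)$ for some $\sigma\in R$ satisfying $\sigma[w]\le\liminf_k\sigma_k[w]$ for every word $w$.

Such a measure $\sigma$ is determined by $X$, by Lemma \ref{LemReg}(c). We may therefore fix $w$ and pass to a subsequence along which $\sigma_k[w]$ tends to its lower limit.

For every word $v$, the variables $Z(\sigma_k|_{[v]})$ lie in $K$. By Step 1 and a diagonal argument, we may assume that they converge in probability for all $v$. Dividing by $Q_v$, we obtain $X_v(\sigma_k)\to X_v$ in probability, for some $X_v\ge0$. By Lemma \ref{LemReg}(d) and Fatou's lemma, $X_v$ is independent of ${\cal F}_n$ for $v\in T_n$, and
$$c_v:=\EE X_v\le\liminf_k\sigma_k[v].$$
Passing to the limit in $Z(\sigma_k)=\sum_{v\in T_n}Q_vX_v(\sigma_k)$ gives $X=\sum_{v\in T_n}Q_vX_v$. Thus $X$ is integrable, and
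\begin{equation}\label{Cond}
\EE[X|{\cal F}_n]=\sum_{v\in T_n}c_vQ_v\qquad(n\ge0).
\end{equation}
Condition the identity for $n+1$ on ${\cal F}_n$ and compare it with the identity for $n$. Linear independence gives $c_v=\sum_{i\in I_{n+1}}c_{vi}$. Hence there is a Borel measure $\sigma$ on $T$ with $\sigma[v]=c_v$ for all $v$. By (\ref{Cond}), $Z_n(\sigma)=\EE[X|{\cal F}_n]$, so $\sigma$ is regular. Since $X$ is measurable with respect to $\bigvee_n{\cal F}_n$, up to null sets, $Z(\sigma)=X$. This proves Step 2.

Taking $w=\emptyset$ shows that $K$ is closed, and hence compact. Step 2 also shows that each function $Z(\sigma)\mapsto\sigma[w]$ is lower semicontinuous. A continuous $g\ge0$ is a uniform limit of nonnegative linear combinations of indicators of cylinders, and uniform limits preserve lower semicontinuity. $\hfill\Box$

\bigskip
From now on, whenever a point of $K$ is written as $Z(\sigma)$, the measure $\sigma$ is the regular one.

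\section{Proof of Theorem \ref{Thm1}}\label{SecP1}

Let $P(C)$ be the compact set of Borel probability measures on $C$, with the topology of weak convergence. Write $h_*\sigma$ for the image of $\sigma$ under $h$, and define
$$E=\{(\rho,Z(\sigma))\in P(C)\times K:~h_*\sigma\le\rho\}.$$
Let $B_1,B_2,\dots$ enumerate the clopen subsets of $C$. The map $\rho\mapsto\sum_k\rho(B_k){\bf 1}_{(2^{-k},2^{1-k}]}$ is a continuous affine injection of $P(C)$ into $L_p$. Since $L_p\times L_p$ is linearly homeomorphic to $L_p$, we may regard $E$ as a convex subset of $L_p$.

\textit{Step 1.} The set $E$ is compact, and assertion (a) holds.

The inequality $h_*\sigma\le\rho$ is equivalent to $\sigma(h^{-1}(B_k))-\rho(B_k)\le0$ for all $k$. The left-hand sides are lower semicontinuous by Proposition \ref{PropK}. Hence $E$ is closed in the compact set $P(C)\times K$. The functions $\rho(B_k)$ and $\sigma[v]$ are bounded, belong to $\hat{\cal C}(E)$, and separate points.

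\textit{Step 2.} The set $E$ is a simplex, and $\ext E=\{(\delta_\gamma,0):~\gamma\in C\}$.

Associate with $(\rho,Z(\sigma))$ the measure on the disjoint union $C\sqcup T$ that equals $\rho-h_*\sigma$ on $C$ and $\sigma$ on $T$. This is an affine bijection of $E$ onto $H_1$, where $H$ is the hereditary cone of measures whose restriction to $T$ is regular. The claim follows from Lemmas \ref{LemHer} and \ref{LemReg}(a). In particular, $\overline{\co\ext E}=P(C)\times\{0\}$.

\textit{Step 3.} Assertion (b) holds.

The set $\Gamma=\{(\vec a,\vec b)\in{\bf M}\times{\bf O}:~\vec a\le\vec b\}$ is compact. By (\ref{Dom}), its two projections are ${\bf M}$ and ${\bf O}$. Every nonempty compact metric space is a continuous image of $C$, so there is a continuous surjection $\gamma\mapsto(\vec a(\gamma),\vec b(\gamma))$ of $C$ onto $\Gamma$. Put
\begin{eqnarray*}
\vec W(\rho,Z(\sigma))&=&\int_C\vec a\,d\rho+\int_T(\vec b-\vec a)\circ h\,d\sigma\\
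&=&\int_C\vec a\,d(\rho-h_*\sigma)+\int_C\vec b\,d(h_*\sigma).
\end{eqnarray*}
Since $\vec b-\vec a\ge0$, the first expression and Proposition \ref{PropK} show that each $W_j$ is a bounded function in $\hat{\cal C}(E)$. The second expression is an average of points of ${\bf O}$, so $\vec W(E)\subseteq{\bf O}$.

By Lemma \ref{LemReg}(b), the point $(\delta_\gamma,Z(\lambda_\gamma))$ belongs to $E$. Its performance vector is $\vec b(\gamma)$, so $\vec W(E)={\bf O}$. Finally, $\vec W(\delta_\gamma,0)=\vec a(\gamma)$ runs through ${\bf M}$, and $\vec W(\rho,0)\in{\bf M}$ for all $\rho\in P(C)$. Together with Step 2, this proves (b). $\hfill\Box$

\section{Proof of Theorem \ref{Thm2}}\label{SecP2}

The only extreme point of $K$ is $0$, which collects the mass lost in the limit. We remove it by factoring out one line, so that lost mass is redistributed according to a fixed regular measure.

Fix $\lambda\in R_1$ and put $\Lambda=Z(\lambda)$. Define a continuous linear map $\Theta:L_p\to L_p([0,1]^2)$ by
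$$(\Theta f)(s,t)=f(s)\Lambda(t)-\Lambda(s)f(t).$$
The target space is linearly isometric to $L_p$. Let $D'=\Theta(K)$, and write $x_\sigma=\Theta Z(\sigma)$ for $\sigma\in R_1$.

\textit{Step 1.} The set $D'$ is a compact simplex without extreme points.

Compactness follows from Proposition \ref{PropK}. For integrable $f$, integration in $t$ shows that $\Theta f=0$ if and only if $f=(\EE f)\Lambda$. Let $\sigma\in R_1$ and $\nu\in R$ with $\nu(T)\le1$. Taking $f=Z(\sigma)-Z(\nu)$ and using the injectivity of $Z$, we obtain
\begin{equation}\label{Fibre}
\Theta Z(\nu)=x_\sigma\quad\Longleftrightarrow\quad\sigma=\nu+(1-\nu(T))\lambda.
\end{equation}
For each such $\nu$, exactly one $\sigma\in R_1$ satisfies the right-hand side. Hence $\sigma\mapsto x_\sigma$ is an affine bijection of $R_1$ onto $D'$. Now apply Lemmas \ref{LemHer} and \ref{LemReg}(a).

\textit{Step 2.} For each word $v$, the affine function $x_\sigma\mapsto\sigma[v]$ on $D'$ is the difference of two bounded lower semicontinuous convex functions.

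For $x\in D'$, let
$$\varphi_v(x)=\min\{\nu[v]:~Z(\nu)\in K,~\Theta Z(\nu)=x\}\in[0,1].$$
The minimum exists by Proposition \ref{PropK}. Taking convex combinations of minimizers shows that $\varphi_v$ is convex.

Let $x_k\to x$, with minimizers $\nu_k$. Pass to a subsequence along which $\varphi_v(x_k)$ tends to its lower limit and $Z(\nu_k)\to Z(\nu)\in K$. Then $\Theta Z(\nu)=x$, and $\varphi_v(x)\le\nu[v]\le\lim_k\varphi_v(x_k)$. Thus $\varphi_v$ is lower semicontinuous.

Put $t(\sigma)=\max\{t\ge0:~t\lambda\le\sigma\}$. By (\ref{Fibre}) and heredity, the measures admissible in the definition of $\varphi_v(x_\sigma)$ are exactly $\sigma-t\lambda$, $0\le t\le t(\sigma)$. Therefore $\varphi_v(x_\sigma)=\sigma[v]-t(\sigma)\lambda[v]$, and in particular $\varphi_\emptyset(x_\sigma)=1-t(\sigma)$. The required representation is
$$\sigma[v]=\big(\varphi_v(x_\sigma)+\lambda[v]\big)-\lambda[v]\,\varphi_\emptyset(x_\sigma).$$

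\textit{Step 3.} A minimal closed face $D$ of $D'$ has all the stated properties.

Such a face exists by compactness and Zorn's lemma, as in \cite[Lemma 3.3]{PZ}. It is a simplex by Lemma \ref{LemHer}. It has no extreme points, because these would be extreme in $D'$. If $f\in\hat{\cal C}(D)$, its minimizers form a closed face of $D$, and hence of $D'$. By minimality, $f$ is constant. The functions from Step 2, restricted to $D$, give (b). $\hfill\Box$

\section{Proof of Theorem \ref{Thm3}}\label{SecP3}

We use the following classical facts; see \cite{KPR}, \cite{Lacey} and \cite{Floret}, respectively.
\begin{itemize}
\item[(F1)] A metrizable vector topology is given by an $F$-norm $q$. In particular, $q$ is subadditive and $q(tz)\le q(z)$ for $|t|\le1$.
\item[(F2)] A Banach lattice whose norm is additive on the positive cone is lattice isometric to an $\ell_1$-sum of spaces $L_1(\mu_i)$, with probability measures $\mu_i$ (Kakutani). If $\mu_i$ is atomless and $L_1(\mu_i)$ is separable, then $L_1(\mu_i)$ is lattice isometric to $L_1[0,1]$.
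\item[(F3)] In a Banach space, each point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set.
\end{itemize}

Let $S$ be a compact simplex in a metrizable topological vector space. Identify $S$ with $S\times\{1\}$, and let $V$ be the vector lattice it spans. Denote the inherited topology on $V$ by $\tau$. In this section, $q$ is an $F$-norm for $\tau$, and $\mathfrak c$ is the cardinality of the continuum. Let $e$ be the last coordinate, and put $\|z\|=e(|z|)$. This lattice norm is additive on the positive cone, and $S=\{z\ge0:~\|z\|=1\}$. Two positive elements $y,z$ are \emph{disjoint} if $y\wedge z=0$, or equivalently if $\|y-z\|=\|y\|+\|z\|$.

\textit{Step 1.} We have $V=\ell_1(\kappa)\oplus_1V_c$, where $\kappa$ is the cardinality of $\ext S$ and $V_c$ is an $\ell_1$-sum of $\mathfrak m\le\mathfrak c$ spaces $L_1(\mu_i)$ with atomless $\mu_i$.

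We argue as is usual for base norm spaces, cf.\ \cite{BP}. The closed unit ball of $V$ is
$$B=\{tx-(1-t)y:~x,y\in S,~t\in[0,1]\},$$
which is $\tau$-compact. Consequently the norm is $\tau$-lower semicontinuous, and norm convergence implies $\tau$-convergence. A norm Cauchy sequence $(z_n)$ has a subsequence $(z_{n_k})$ with a $\tau$-limit $z\in V$, and $\|z_n-z\|\le\liminf_k\|z_n-z_{n_k}\|$. Thus $V$ is complete.

Apply (F2) and split off the atoms. The extreme points of $S$ are the unit coordinate vectors of the atomic part. Finally, $\mathfrak m\le\mathfrak c$, because the compact metric space $S$ has at most $\mathfrak c$ points.

\textit{Step 2.} Each summand of $V_c$ is lattice isometric to $L_1[0,1]$.

First we show that weak convergence $z_n\to z$ in $V$ implies $\tau$-convergence; compare \cite{Kalton}. The sequence lies in a multiple of $B$, so it suffices to identify its $\tau$-cluster points. Let $y$ be one, and pass to a subsequence with $q(z_n-y)\le2^{-n}$. By Mazur's theorem, there are $w_n\in\co\{z_k:~k\ge n\}$ with $\|w_n-z\|\to0$. By (F1), $q(w_n-y)\le2^{1-n}$. Hence $y=z$.

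The set $U=\{f\in L_1(\mu_i):~0\le f\le1\}$ is weakly compact. By (F3) and the preceding paragraph, the identity from $(U,\mbox{weak})$ to $(U,\tau)$ is continuous, and so is a homeomorphism. Thus $U$ is weakly separable, and therefore norm separable by Mazur's theorem. It spans a dense subspace of $L_1(\mu_i)$, so (F2) applies.

\textit{Step 3.} Either $\kappa$ is countable or $\kappa=\mathfrak c$. If $\kappa=\mathfrak c$ or $\mathfrak m>0$, there is a nonempty $G\subseteq S$ with the following splitting property. For pairwise disjoint $x_1,\dots,x_r\in G$ and $\varepsilon>0$, there are $2r$ pairwise disjoint points $x_{j0},x_{j1}\in G$ with $q(x_{ji}-x_j)\le\varepsilon$.

The set $S\setminus\ext S$ is the union of the compact sets $\{(x+y)/2:~x,y\in S,~q(x-y)\ge1/n\}$. Thus $\ext S$ is a $G_\delta$ set, and if it is uncountable, it contains a Cantor set $G$. Distinct extreme points are disjoint and $G$ has no isolated points, so $G$ has the splitting property.

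If $\mathfrak m>0$, let $G$ be the set of probability densities in one summand $L_1[0,1]$. For $x\in G$, choose functions $\xi_1,\xi_2,\dots$ with values $\pm1$ that are independent and have mean zero under the atomless measure $x(t)\,dt$. Then $(1+\xi_k)x$ and $(1-\xi_k)x$ are disjoint elements of $G$, dominated by $2x$. By Bessel's inequality, both converge weakly to $x$. By Step 2, they converge in $\tau$. Applying this to each $x_j$ gives the splitting property.

\textit{Step 4.} If $\kappa=\mathfrak c$ or $\mathfrak m>0$, then $\mathfrak m=\mathfrak c$.

We embed the space of finite signed measures on $C$ isometrically into $V$. Start with any $x_\emptyset\in G$. Suppose that pairwise disjoint $x_s\in G$, $s\in\{0,1\}^n$, have been chosen, and let $V_n$ be their span. There is $\varepsilon_n>0$ such that
\begin{equation}\label{Unif}
u\in V_n\cap B,\quad z\in V,\quad q(z-u)\le2\varepsilon_n\quad\Longrightarrow\quad\|z\|\ge\|u\|-2^{-n}.
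\end{equation}
Indeed, otherwise there are $u_k\in V_n\cap B$ and $z_k\in V$ with $q(z_k-u_k)\to0$ and $\|z_k\|<\|u_k\|-2^{-n}$. Since $V_n$ is finite dimensional, we may assume that $u_k\to u$ in norm. Then $z_k\to u$ in $\tau$, contradicting the lower semicontinuity of the norm.

We also require $\varepsilon_n\le\varepsilon_{n-1}/2$ for $n\ge1$. By Step 3, choose pairwise disjoint $x_{si}\in G$, $s\in\{0,1\}^n$, $i\in\{0,1\}$, with $\sum_{s,i}q(x_{si}-x_s)\le\varepsilon_n$. This completes the induction.

For a finite signed measure $\mu$ on $C$, put $\Phi_n\mu=\sum_{s\in\{0,1\}^n}\mu[s]x_s$, where $[s]$ is a cylinder in $C$. By disjointness, $\|\Phi_n\mu\|=\sum_s|\mu[s]|$, which increases to the total variation norm $\|\mu\|$. If $\|\mu\|\le1$, then $\Phi_n\mu\in B$ and
$$q(\Phi_{n+1}\mu-\Phi_n\mu)=q\Big(\sum_{s,i}\mu[si](x_{si}-x_s)\Big)\le\varepsilon_n.$$
Hence $\Phi_n\mu$ has a $\tau$-limit $\Phi\mu\in B$, and $q(\Phi\mu-\Phi_n\mu)\le2\varepsilon_n$. Lower semicontinuity gives $\|\Phi\mu\|\le\|\mu\|$, and (\ref{Unif}) gives the opposite inequality. By scaling, the limit exists for all $\mu$ and defines a linear isometry $\Phi$. It maps probability measures into the $\tau$-closed set $S$. Being positive and isometric, it maps mutually singular nonnegative measures to disjoint elements.

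Let $\mu$ be an atomless probability measure. For each $r$, it is a sum of $r$ mutually singular measures of mass $1/r$. Therefore every coordinate of $\Phi\mu$ in $\ell_1(\kappa)$ is at most $1/r$, and so $\Phi\mu\in V_c$. The Bernoulli product measures with parameters in $(0,1)$ are atomless and mutually singular. Their images are $\mathfrak c$ points of $V_c$ at mutual distance $2$. By Step 2, $V_c$ has a dense subset of cardinality at most $\max\{\mathfrak m,\aleph_0\}$. Thus $\mathfrak m=\mathfrak c$.

\textit{Step 5.} The simplex $S$ is affinely isomorphic to a set in (i) or (ii).

If $\mathfrak m=0$, then $\kappa$ is countable by Steps 3 and 4, and we are in case (i). Otherwise $\mathfrak m=\mathfrak c$. Choose $A$ as in (ii), of cardinality $\kappa$. Transfer the Bernoulli measures to $[0,1]$ by binary expansions, and extend them to a maximal family $(\nu_i)$ of mutually singular atomless Borel probability measures. This family has cardinality $\mathfrak c$. The space of finite signed measures without atoms outside $A$ is the $\ell_1$-sum of $\ell_1(A)$ and the separable spaces $L_1(\nu_i)$. By (F2) and Steps 1 and 2, it is lattice isometric to $V$. The isometry maps ${\cal P}_A$ onto $S$.

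\textit{Step 6.} All the listed sets occur.

Their affine types depend only on the cardinalities involved, so the countable sets may be taken to be compact subsets of $[0,1]$. The subprobability measures on a compact $A\subseteq[0,1]$ form a compact set, which embeds affinely and continuously into $\RR^{\mathbb N}$ through moments. This covers (i) and ${\cal P}_{[0,1]}$.

By Theorem \ref{Thm2} and Step 5, there is an affine bijection $\psi:D\to{\cal P}_\emptyset$. For a countable compact $A$, the set
$$\{((1-\nu(A))x,\nu):~x\in D,~\nu\mbox{ is a subprobability measure on }A\}\subset L_p\times\RR^{\mathbb N}$$
is compact and convex. Sending the displayed point to $(1-\nu(A))\psi(x)+\nu$ defines an affine bijection onto ${\cal P}_A$. All the listed sets are simplices by Lemma \ref{LemHer}, and only ${\cal P}_\emptyset$ contains no Dirac measure. $\hfill\Box$

\section{Conclusion}\label{SecConc}

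We have shown that the one-sided form of the theorem of Piunovskiy and Zhang is unavoidable, even for compact simplices in $L_p$, $0<p<1$: domination is the only restriction it places on compact performance sets. Its totality assumption cannot be relaxed to affine functions that are differences of bounded lower semicontinuous convex functions. The simplex showing this is a copy of the set of atomless probability measures on $[0,1]$. Up to affine isomorphism, it is the only compact simplex without extreme points in a metrizable topological vector space.

\end{document}
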